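# CONDITIONAL SCENARIO RULES CAN REPLACE EXPONENTIALLY MANY SCENARIOS IN COLUMN-AND-CONSTRAINT GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Column-and-constraint generation (C&CG) bounds a two-stage robust problem by storing adverse scenarios in a master problem. The Conditional Set Decoder (CSD) improves the search for these scenarios by pairing each uncertainty component with its first-stage decision before pooling. A stored scenario, however, forgets this pairing. On a family of facility location instances with $n$ sites, we show that the master returns a decision with constant regret per site until it holds $e^{\Omega(n)}$ scenarios, whatever network proposes them. We therefore store *scenario rules*, in which each uncertainty component is a function of its own decision component. Our main theorem concerns discrete budgeted uncertainty and integer recourse whose components share a fixed number of rows, each component contributing bounded integers. In this class, with arbitrary costs and with uncertainty in both objective and constraints, polynomially many rules give an exact worst case for every first-stage decision. Rule generation with an exact adversary thus reaches the optimum in polynomially many iterations. With a binary linear first stage, the min–max–min problem has an exact mixed-integer formulation of polynomial size. For general recourse, we consider a Lipschitz CSD of pooled dimension $d$, boundedly many states per component, and a budget proportional to $n$. For all large $n$, rule generation then stops after $O(\varepsilon^{-d})$ iterations, with gap at most $\varepsilon$ plus twice the network's error. The exponent $d$ is optimal.

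## 1 INTRODUCTION

A planner who opens facilities must expect the worst disruptions to strike the sites that were opened. Two-stage robust optimization (2RO) expresses this through the order of play:

$$V^\star=\min_{x\in X}\mathcal Q(x),\qquad \mathcal Q(x)=\max_{\xi\in\Xi}Q(x,\xi), \tag{1}$$

where $Q(x,\xi)$ is the optimal cost once the decision $x$ and the scenario $\xi$ are known. C&CG alternates between a master problem (MP) over stored scenarios and an adversarial problem (AP) that supplies another scenario (Zeng & Zhao, 2013). Integer recourse makes the AP hard, and Neur2RO replaces it with optimization over a neural surrogate (Dumouchelle et al., 2024).

Anonymous (2027) observe that this surrogate must capture the correspondence between $x_i$ and $\xi_i$. Their CSD pairs the two before pooling and identifies worst cases more reliably than separate encoders. It also makes the loop longer. On their largest assignment instances, the separate model stops after a median of two iterations with poor decisions, while CSD takes a median of 38.5 under a cap of 40. This raises a question about the loop itself: when correspondence matters, can even a perfect surrogate make C&CG converge quickly?

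In general it cannot. A scenario is aligned with the decision that produced it, and the MP can escape it by choosing other components. If randomizing the decision would help the planner, then closing every such escape takes exponentially many scenarios.

Our remedy moves the conditioning into the MP. Instead of "sites 2, 5 and 7 fail", we store a rule such as "every open site among the first $j$ fails". A rule requires one copy of the recourse variables, as a scenario does, but it follows the decision as the MP changes it.

We prove the following.

- **Scenarios stall.** For binary decisions of bounded influence, subexponentially many scenarios cannot lift the MP appreciably above the value of independently randomized decisions (Theorem 1). In a facility location family, five rules do what otherwise requires $e^{\Omega(n)}$ scenarios (Proposition 2).
- **Polynomially many rules are exact.** This holds for discrete budgeted uncertainty and recourse with a fixed number of linking rows and bounded integer contributions (Theorem 3, our main result). The recourse polytope need not be integral.
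- **Pooled dimension is the iteration exponent.** For a Lipschitz CSD with boundedly many local states and a budget proportional to $n$, the loop adds $O(\varepsilon^{-d})$ rules on all large instances, and some instances need that many (Theorem 5).

These results bound iterations and formulation size. Each MP is still a mixed-integer linear program (MILP).

## 2 RELATED WORK

**Learning-augmented C&CG.** Dumouchelle et al. (2024) prove finite convergence and an additive guarantee in terms of prediction error. Lin et al. (2026) learn which scenarios to retain. Anonymous (2027) introduce CSD and bound the dimension that separate encoders need to represent values. These methods store fixed scenarios, so Theorem 1 applies to them. From the CSD paper we take componentwise conditioning and interpolation between binary endpoints, and we apply both to the cuts.

**Cuts that depend on the decision.** Letting a stored response vary with $x$ is an existing idea. Parametric C&CG describes it by the optimality conditions of a linear program (Zeng & Wang, 2022), and generalized discretization uses parametrized responses in semi-infinite programming (Turan et al., 2023). Our contribution is to show that componentwise responses suffice in the classes above and to bound how many are needed. The benefit of randomizing against an adversary is studied by Bertsimas et al. (2016).

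**Compact formulations and complexity.** Bertsimas & Sim (2003) reduce static binary problems with budgeted cost uncertainty to $n+1$ thresholds. With two stages and a discrete budget, compact formulations are known for selection problems (Chassein et al., 2018; Goerigk et al., 2022a) and $k$-delete recovery (Beck et al., 2026). In those problems the recourse has an integral linear relaxation and can be dualized. General integer recourse with a discrete budget is $\Sigma_3^p$-hard (Goerigk et al., 2022b); Poss et al. (2026) give the current classification. Theorem 3 yields polynomial-size formulations without integrality, although its degree is worse than the specialized ones for selection. Its proof starts from the short improving steps of $n$-fold integer programming (Hemmecke et al., 2013; Eisenbrand et al., 2018). Onn (2014) applies that theory to two-level problems with uncertain costs.

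## 3 PRELIMINARIES

### 3.1 Aligned components

There are $n$ components, with $X\subseteq\prod_iX_i$ and $\Xi\subseteq\prod_i\Xi_i$ nonempty and every $X_i$ finite. We call the elements of $\Xi_i$ states. Maxima over $\Xi$ are assumed to be attained, and infeasible recourse has value $+\infty$.

### 3.2 Scenario masters

For a finite set $S\subseteq\Xi$, the standard MP has value

$$L(S)=\min_{x\in X}\max_{\xi\in S}Q(x,\xi)\le V^\star .$$

The *argmax MP* of Neur2RO and CSD minimizes $Q(x,\xi(x))$, where a network selects $\xi(x)\in S$. Its value is at most $L(S)$.

### 3.3 Pooled surrogates

We normalize the pooled state as

$$z(x,\xi)=\frac1n\sum_{i=1}^n g_i(x_i,\xi_i),\qquad g_i(x_i,\xi_i)\in[0,1]^d. \tag{2}$$

The index on $g_i$ absorbs the static attributes of component $i$. A surrogate $\widehat Q$ is *$\Lambda$-Lipschitz with pooled dimension $d$* if, for all $x\in X$ and $\xi,\xi'\in\Xi$,

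$$|\widehat Q(x,\xi)-\widehat Q(x,\xi')|\le\Lambda\,\|z(x,\xi)-z(x,\xi')\|_\infty . \tag{3}$$

A CSD $\widehat Q=h(z)$ with a $\Lambda$-Lipschitz head satisfies (3). Separate aggregation is the case in which $g_i$ ignores $x_i$ and the head receives its own encoding of $x$.

## 4 MOTIVATION

Let $X=\{0,1\}^n$, and write $x\sim p$ when the $x_i$ are independent with means $p_i$. An adversary who sees $p$ but not $x$ cannot use the correspondence. The resulting value is

$$V^\circ=\inf_{p\in[0,1]^n}\ \max_{\xi\in\Xi}\ \mathbb E_{x\sim p}\,Q(x,\xi)\ \le\ V^\star .$$

**Theorem 1 (Scenario plateau).** *Let $X=\{0,1\}^n$ and let $Q$ be finite.*

*(a) If flipping one $x_i$ changes $Q$ by at most $\Lambda/n$, then every set $S$ of $N$ scenarios satisfies*

$$L(S)\le V^\circ+\Lambda\sqrt{\ln N/(2n)} .$$

*(b) Let $Q=h(z)$, with $z$ as in (2) and $h$ $\Lambda$-Lipschitz on $[0,1]^d$ in the maximum norm. For every $\delta>0$, some set $S$ of at most $2(2d)^{1/(4\delta^2)}$ scenarios satisfies*

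$$L(S)\ge V^\circ-\Lambda\delta-\Lambda\sqrt{\ln(2d)/(2n)} .$$

For values that a CSD with fixed $d$ and $\Lambda$ represents, the best scenario bound is therefore close to $V^\circ$ from a constant number of scenarios up to $e^{o(n)}$. The stall can also affect the returned decision.

**Proposition 2 (Facility location).** *Let $n\ge625$ be divisible by 8. Take $n$ unit-capacity sites with opening cost $2/5$, and $n/4$ customers of unit demand and unit profit. At most $n/2$ sites are disrupted. The cost per site is*

$$Q(x,\xi)=\frac1n\Big[\tfrac25\sum_ix_i-\min\Big\{\sum_ix_i(1-\xi_i),\ \tfrac n4\Big\}\Big].$$

*With any nonempty set of at most $e^{n/1800}$ scenarios, every optimal solution $x$ of the standard or argmax MP has $\mathcal Q(x)\ge V^\star+1/50$. In contrast, the MP (4) below has value $V^\star$ with the five rules*

$$\xi_i=x_i\,\mathbf 1[i\le jn/8],\qquad j=4,\dots,8 .$$

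This $Q$ is exactly a CSD with $g_i=(x_i,\,x_i(1-\xi_i))$, so prediction error plays no part in the failure.

Theorem 1 also applies to early termination under separate aggregation. If a scenario is accepted only when its prediction exceeds all stored ones by more than $\varepsilon$, then the stored pooled states are more than $\varepsilon/\Lambda$ apart. At most $\lceil\Lambda/\varepsilon\rceil^d$ scenarios are stored, too few to leave the plateau.

## 5 CONDITIONAL SCENARIO GENERATION

### 5.1 Conditioning in the master problem

A *scenario rule* is a tuple $\pi$ of maps $\pi_i:X_i\to\Xi_i$, and we write $\pi(x)=(\pi_i(x_i))_{i}$. The rule is *active* at $x$ if $\pi(x)\in\Xi$. Scenarios are constant rules. With $\max\emptyset=-\infty$, a finite set $\Pi$ of rules gives the MP

$$L(\Pi)=\min_{x\in X}\ \max_{\pi\in\Pi\text{ active at }x}Q(x,\pi(x))\ \le\ V^\star . \tag{4}$$

This bound uses true recourse values at feasible scenarios, so it is valid however the rules were obtained.

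For binary decisions, $\pi_i(x_i)=\pi_i(0)+(\pi_i(1)-\pi_i(0))x_i$. Suppose the recourse is a bounded MILP with data affine in $\xi$. Substitution creates only products with binary variables, which can be linearized exactly. One further binary variable switches a rule off when it exceeds the uncertainty budget.

The algorithm uses a score $F\in\{Q,\widehat Q\}$ and a tolerance $\varepsilon\ge0$.

**Algorithm 1 (Conditional scenario generation).** Start with one scenario in $\Pi$ and repeat:

1. Solve (4), obtaining a decision $x_t$ and the bound $L_t$.
2. Obtain a scenario $\xi_t\in\Xi$ from an exact or learned AP.
3. Stop if some $\pi\in\Pi$ is active at $x_t$ and $F(x_t,\pi(x_t))\ge F(x_t,\xi_t)-\varepsilon$.
4. Otherwise *lift* $(x_t,\xi_t)$ to a rule and add it to $\Pi$.

Lifting must choose the state of each component for the decisions that $x_t$ did not take. The next two subsections give liftings with few possible outcomes.

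### 5.2 Exact rules for integer recourse

Let $m,\Delta\ge1$ be integers, and consider

$$Q(x,\xi)=c_0(x)+\min\Big\{\sum_ic_i(x_i,\xi_i,y_i):\ y_i\in\{-\Delta,\dots,\Delta\}^m,\ \ \underline r(x)\le\sum_iy_i\le\overline r(x)\Big\}. \tag{5}$$

Here $y_i$ is the contribution of component $i$ to the $m$ linking rows. The row bounds are integral or infinite. The cost $c_i\in\mathbb R\cup\{+\infty\}$ is an arbitrary table, which may record the optimal values of a private subproblem. Infinite entries let $x_i$ and $\xi_i$ change the constraints. We assume that each $(i,x_i,\xi_i)$ has a finite entry. Let $T$ be the total number of finite entries. For binary decisions and states, $T\le4n(2\Delta+1)^m$.

Each $\Xi_i$ is finite, and each of its states belongs to one of $\beta$ classes. Membership in $\Xi$ depends only on how many components are in each class. The discrete budget $\{\xi\in\{0,1\}^n:\sum_i\xi_i\le\Gamma\}$ has $\beta=2$. Several deviation levels or several group budgets are also covered.

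**Theorem 3 (Polynomially many rules are exact).** *In this model, put $\kappa=2\beta^2(4m\Delta+1)^{2m}$.*

*(a) There is a set $\Pi^\star$ of at most $(T+1)^\kappa$ rules, depending only on the tables $c_1,\dots,c_n$ and the classes, with the following property. For every $x\in X$ and $\xi\in\Xi$, some $\pi\in\Pi^\star$ is active at $x$ and satisfies*

$$Q(x,\pi(x))\ge Q(x,\xi).$$

*For fixed $m,\Delta,\beta$ and rational data, $\Pi^\star$ can be listed, and such a rule found, in polynomial time.*

*(b) With this lifting, $F=Q$ and $\varepsilon=0$, Algorithm 1 stops after adding at most $(T+1)^\kappa$ rules, whatever scenarios step 2 proposes. If the last proposal satisfies $Q(x_t,\xi_t)\ge\mathcal Q(x_t)-\eta$, then $\mathcal Q(x_t)\le V^\star+\eta$.*

*(c) Let $\Delta\ge12$, $D=\lceil\Delta^m/12\rceil$ and $n>2D$. Some instance with $|X_i|,|\Xi_i|,\beta\le2$ requires at least $\lfloor(n-1)/(2D)\rfloor^{D}$ rules to attain $L(\Pi)=V^\star$.*

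The instances of Proposition 2 have $m=\Delta=1$ and $\beta=2$. On this class, rules therefore reduce the worst-case iteration count from exponential to polynomial. Part (c) shows that the degree must grow polynomially in $\Delta$ and exponentially in $m$.

The proof has three steps. First, a bounded number of *witness* components certify that a recourse solution is optimal, provided every other component passes a local test. This certificate takes the place of linear programming duality. Second, with the witnesses and the usage counts fixed, the adversary's remaining task is an assignment problem. Third, an optimal assignment is described by a bounded number of thresholds, which each component can apply knowing only $x_i$.

**Corollary 4 (Compact formulation).** *Fix $m$ and $\Delta$. Let $X\subseteq\{0,1\}^n$ be given by linear inequalities, let $\Xi$ be the discrete budget set, and let $c_0$ and the finite row bounds be affine, with all data rational. Then problem (1) with recourse (5) has an exact MILP formulation that can be constructed in polynomial time. Its decision version is in NP.*

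### 5.3 Rules from a learned encoder

We now allow arbitrary recourse and let a pooled surrogate supply the rules. Suppose that $|X_i|\le q$ and

$$\Xi=\Big\{\xi\in\textstyle\prod_i\Xi_i:\ \sum_i\omega_i(\xi_i)\le\Gamma\Big\},\qquad\Gamma\ge\gamma n,\quad0<\gamma\le1. \tag{6}$$

The weights $\omega_i$ lie in $[0,1]$, and each component has a nominal state $0$ of weight zero.

We say that the encoder has *$s$ extreme states*, where $s\ge2$, if the following holds for every $i$ and $b\in X_i$. There is a set $S_i(b)\subseteq\Xi_i$ of at most $s$ states whose vectors $(g_i(b,\zeta),\omega_i(\zeta))$ have the same convex hull as those of all $\zeta\in\Xi_i$. This holds when $|\Xi_i|\le s$. It also holds for a ReLU encoder of a scalar $\xi_i\in[0,1]$ with linear weight, where $s$ counts the endpoints and breakpoints.

**Theorem 5 (Pooled dimension is the iteration exponent).** *Assume (3) and (6), with $s$ extreme states. Let $0<\varepsilon\le\Lambda$ and $n\ge4(d+1)\Lambda/(\gamma\varepsilon)$.*

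*(a) There is a lifting, consisting of one linear program, for which Algorithm 1 with $F=\widehat Q$ stops after adding at most*

$$e(d+1)\Big(\frac{4e\,q\,s^2\Lambda}{\gamma\,\varepsilon}\Big)^{d}$$

*rules. Suppose that the last $\xi_t$ maximizes $\widehat Q(x_t,\cdot)$, and let $\eta=\sup_{\xi\in\Xi}|\widehat Q(x_t,\xi)-Q(x_t,\xi)|$. Then*

$$L_t\le V^\star\le\mathcal Q(x_t)\le L_t+\varepsilon+2\eta .$$

*(b) If $2d$ divides $n$, there is an instance with $q=s=2$, $\gamma=1$ and $Q=\widehat Q=h(z)$ on which $L(\Pi)\ge V^\star-\varepsilon$ requires $|\Pi|\ge(\Lambda/(6d\varepsilon))^d$.*

The iteration bound requires no accuracy from the network. The gap depends on its error only at the returned decision.

The permutation symmetry that CSD imposes, together with a Lipschitz condition, is already enough for a bound independent of $n$.

**Corollary 6 (Symmetric problems).** *Let decisions and states be binary, with a discrete budget $\Gamma\ge\gamma n$. Let $Q(x,\xi)=f\big((a_i,x_i,\xi_i)_{i}\big)$, where $f$ is a symmetric function of $n$ triples in $[0,1]^k\times\{0,1\}^2$. Suppose that replacing one triple changes $f$ by at most $\Lambda/n$ times the maximum-norm distance moved. For $0<\varepsilon\le\Lambda$, some set of rules, of size bounded in terms of $k$, $\gamma$ and $\Lambda/\varepsilon$ alone, satisfies $L(\Pi)\ge V^\star-3\varepsilon$.*

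## 6 SCOPE ON THE BENCHMARKS

We report no experiments. The theorems relate to the benchmarks of Anonymous (2027) as follows.

**Capital budgeting.** Their version has four shared uncertainty factors and lies outside Theorems 3 and 5. The variant with budgeted discrete deviations per project and bounded integer project costs satisfies (5) with $m=1$. Its recourse is a knapsack problem and may be infeasible.

**Robust assignment.** Their uncertainty set satisfies (6) with $\gamma=0.2$, and their encoder has $d=6$, so Theorem 5 covers this architecture on large instances. Theorem 3 covers the variant with $m$ tasks, bounded integer agent weights and binary degradations. The agents are then the components, and $\beta=m+1$.

**Facility location with disruptions.** Theorem 3 covers unit demands, bounded capacities and $m$ zones of identical customers. The vector $y_i$ counts the customers that site $i$ serves in each zone.

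The constants in our bounds are too large to predict iteration counts at the sizes tested there.

## 7 CONCLUSION

The correspondence between decisions and uncertainty matters in the master problem as well as in the surrogate. Fixed scenarios discard it, which can cost exponentially many iterations. Componentwise rules retain it. Polynomially many are exact under discrete budgets and a fixed number of bounded integer linking rows. Under the assumptions of Theorem 5, the pooled dimension determines the number needed for approximation. For fixed $m$ and $\beta\ge2$, the optimal degree in Theorem 3 lies between orders $\Delta^m$ and $\Delta^{2m}$, and we have not closed this gap.

## REFERENCES

Anonymous. Conditional Set Decoder for learning-augmented column-and-constraint generation. Under review at ICLR, 2027.

Y. Beck, C. Büsing, and I. Ljubić. Exact methods for solving k-delete recoverable robust 0-1 problems under budgeted uncertainty. arXiv:2609.29478, 2026.

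D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

D. Bertsimas, E. Nasrabadi, and J. B. Orlin. On the power of randomization in network interdiction. *Operations Research Letters*, 44:114–120, 2016.

A. Chassein, M. Goerigk, A. Kasperski, and P. Zieliński. On recoverable and two-stage robust selection problems with budgeted uncertainty. *European Journal of Operational Research*, 265:423–436, 2018.

J. Dumouchelle, E. Julien, J. Kurtz, and E. B. Khalil. Deep learning for two-stage robust integer optimization. arXiv:2310.04345, 2024.

F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein. Faster algorithms for integer programs with block structure. In *ICALP*, 2018.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

M. Goerigk, S. Lendl, and L. Wulf. Recoverable robust representatives selection problems with discrete budgeted uncertainty. *European Journal of Operational Research*, 303, 2022a.

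M. Goerigk, S. Lendl, and L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022b.

V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14:125–126, 1980.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

R. Hemmecke, S. Onn, and L. Romanchuk. N-fold integer programming in cubic time. *Mathematical Programming*, 137:325–341, 2013.

T. Lin, J. Zhou, J. Bi, Y. Wu, W. Song, Z. Cao, and J. Zhang. Learning scenario reduction for two-stage robust optimization with discrete uncertainty. arXiv:2605.14494, 2026.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

S. Onn. Robust integer programming. arXiv:1402.2852, 2014.

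M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

E. M. Turan, J. Jäschke, and R. Kannan. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219, 2023.

M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 64:355–378, 2016.

B. Zeng and W. Wang. Two-stage robust optimization with decision dependent uncertainty. arXiv:2203.16484, 2022.

B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41:457–461, 2013.

## A PROOFS

### A.1 Proof of Theorem 1

If flipping one bit changes $f$ by at most $\Lambda/n$, the bounded-differences estimate gives $\mathbb E_{x\sim p}\,e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\Lambda^2/(8n)}$ (McDiarmid, 1989). For $N$ such functions, Jensen's inequality and optimization over $\lambda$ give

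$$\mathbb E\max_{j\le N}(f_j-\mathbb Ef_j)\le\Lambda\sqrt{\ln N/(2n)} . \tag{7}$$

**Part (a).** For every $p$, we have $L(S)\le\mathbb E_{x\sim p}\max_{\xi\in S}Q(x,\xi)$. Apply (7) and take the infimum over $p$.

**Part (b).** We use an energy argument of the kind behind weak regularity (Frieze & Kannan, 1999). Write $z(p,\xi)=\mathbb E_{x\sim p}z(x,\xi)$, and let $\xi^p$ maximize $\mathbb E_{x\sim p}Q(x,\xi)$. Applying (7) to the $2d$ functions $\pm z_j$ gives

$$h(z(p,\xi^p))\ge V^\circ-\Lambda\sqrt{\ln(2d)/(2n)} . \tag{8}$$

Build a tree of depth $\lfloor1/(4\delta^2)\rfloor$ with root $p=\frac12\mathbf 1$. At a node $p$, define $u^j\in[-1,1]^n$ for $j\le d$ by $u^j_i=g_{ij}(1,\xi^p_i)-g_{ij}(0,\xi^p_i)$. The children of $p$ are the projections of $p\pm\delta u^j$ onto $[0,1]^n$. Let $S$ contain $\xi^p$ for every node $p$. Its size is as claimed.

Fix $x$, and note that $z_j(x,\xi^p)-z_j(p,\xi^p)=\langle u^j,x-p\rangle/n$. If this exceeds $\delta$ in absolute value, one of the projected steps decreases $\|x-p\|_2^2$ by more than $2\delta^2n-\delta^2n=\delta^2n$. The squared distance starts at $n/4$. Hence some node of the tree satisfies $\|z(x,\xi^p)-z(p,\xi^p)\|_\infty\le\delta$. At that node $Q(x,\xi^p)\ge h(z(p,\xi^p))-\Lambda\delta$, and (8) completes the proof. □

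### A.2 Proof of Proposition 2

Put $t=\sum_ix_i/n$. Then $\mathcal Q(x)=\frac25t-\min\{(t-\frac12)_+,\frac14\}$. This equals $\frac25t$ for $t\le\frac12$ and is at least $\frac1{20}$ for $t\ge\frac12$. So $V^\star=0$, and $t\ge\frac1{20}$ implies $\mathcal Q(x)\ge\frac1{50}$.

Take $p=\frac12\mathbf 1$. In any scenario, the number of surviving open sites is at least a $\mathrm{Bin}(n/2,\frac12)$ variable $Z$, and $\mathbb E(n/4-Z)_+\le\sqrt n/4$. Thus

$$V^\circ\le\tfrac15-\tfrac14+\tfrac1{4\sqrt n}\le-\tfrac4{100}.$$

Theorem 1(a) with $\Lambda=\frac35$ gives $L(S)\le-\frac3{100}$. An optimal $x$ of either MP therefore has $Q(x,\xi)\le-\frac3{100}$ for some $\xi$. Since $Q(x,\xi)\ge-\frac35t$, we obtain $t\ge\frac1{20}$.

Now consider the five rules. If $t\le\frac12$, the rule $j=8$ is active and has value $\frac25t\ge0$. If $t>\frac12$, the rule $j=4$ is active and the rule $j=8$ is not. The last active rule then disrupts more than $3n/8$ open sites. Its value is at least $\frac25t-\min\{t-\frac38,\frac14\}\ge0$. Hence $L(\Pi)=0$. □

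### A.3 Proof of Theorem 3(a) and (b)

Put $G=(4m\Delta+1)^m$. If $n<G$, the at most $T^n$ constant rules suffice. Assume $n\ge G$, and fix $x\in X$.

**Removing infeasibility.** Let $C$ be the sum over $i$ of the largest absolute finite entry of $c_i$. Replace the linking rows by the separable convex penalty

$$\psi(t)=(2C+1)\sum_{j=1}^m\big[(\underline r_j(x)-t_j)_++(t_j-\overline r_j(x))_+\big],$$

and set

$$\Phi_\xi(y)=\sum_ic_i(x_i,\xi_i,y_i)+\psi\Big(\sum_iy_i\Big).$$

We extend $c_i$ by $+\infty$ outside its table. The minimum of $\Phi_\xi$ is finite. If the recourse is feasible, this minimum equals $Q(x,\xi)-c_0(x)$ and is at most $C$. Otherwise it exceeds $C$. It therefore suffices to find a rule with $\pi(x)\in\Xi$ and $\min\Phi_{\pi(x)}\ge\min\Phi_\xi$.

The following lemma is standard in $n$-fold programming. We include the proof by the Steinitz lemma, as in Eisenbrand et al. (2018).

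**Lemma 7.** *If $\Phi_\xi(y)$ is finite and not minimal, it can be strictly decreased by changing at most $G$ components.*

*Proof.* Let $y^*$ be a better solution, and put $v_i=y_i^*-y_i$, $w=\sum_iv_i$ and $t=\sum_iy_i$. List the nonzero $v_i$ together with $|w_j|$ copies of $-\operatorname{sgn}(w_j)\mathbf e_j$ for each $j$. The list sums to zero. Partition it into minimal nonempty zero-sum sublists.

The Steinitz lemma states that a zero-sum list of vectors of norm at most $R$ in $\mathbb R^m$ can be ordered so that all partial sums have norm at most $mR$ (Grinberg & Sevast'yanov, 1980). Apply it to each sublist with the maximum norm and $R=2\Delta$. By minimality, the nonempty partial sums are distinct. Each sublist thus has at most $G$ members.

Let $w^k$ be the sum of the $v_i$ in sublist $k$. It cancels the signed unit vectors in that sublist. Hence $w^k_j=\alpha_{kj}w_j$ with $\alpha_{kj}\ge0$ and $\sum_k\alpha_{kj}=1$. Convexity in each coordinate gives

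$$\sum_k\big[\psi(t+w^k)-\psi(t)\big]\le\psi(t+w)-\psi(t).$$

Consequently, the changes in $\Phi_\xi$ caused by applying each sublist alone sum to at most $\Phi_\xi(y^*)-\Phi_\xi(y)<0$. One of them is negative. □

**Step 1: witnesses.** An *entry* is a tuple $\tau=(i,b,\zeta,\upsilon)$ with $c_i(b,\zeta,\upsilon)<\infty$. A *move* is a nonzero $v\in\{-2\Delta,\dots,2\Delta\}^m$; there are fewer than $G$ moves. The cost of a move at an entry is

$$\delta(\tau,v)=c_i(b,\zeta,\upsilon+v)-c_i(b,\zeta,\upsilon)\in\mathbb R\cup\{+\infty\}.$$

Given $\xi\in\Xi$, let $y$ minimize $\Phi_\xi$, and put $\tau_i=(i,x_i,\xi_i,y_i)$. For each move $v$, let $W_v$ consist of $G$ components with the smallest values of $\delta(\tau_i,v)$. Define

$$\theta_v=\max_{i\in W_v}\delta(\tau_i,v),\qquad W=\bigcup_vW_v .$$

Call an entry $\tau$ *stable* if $\delta(\tau,v)\ge\theta_v$ for every move $v$. The entry $\tau_i$ is stable for every $i\notin W$.

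**Lemma 8.** *Suppose that $(\xi',y')$ agrees with $(\xi,y)$ on $W$, that $\tau'_i=(i,x_i,\xi'_i,y'_i)$ is a stable entry for every $i\notin W$, and that $\sum_iy'_i=\sum_iy_i$. Then $y'$ minimizes $\Phi_{\xi'}$.*

*Proof.* Suppose not, and put $t=\sum_iy_i$. Lemma 7 gives a set $J$ of at most $G$ components and moves $v_i$ with

$$\sum_{i\in J}\delta(\tau'_i,v_i)+\psi\Big(t+\sum_{i\in J}v_i\Big)-\psi(t)<0. \tag{9}$$

If some $i\in J$ lies outside $W$, then $|J\cap W|<G$, so there is a $j\in W_{v_i}\setminus J$. Replace $i$ by $j$ in $J$, and give $j$ the move $v_i$. The sum of the moves is unchanged, and

$$\delta(\tau'_j,v_i)=\delta(\tau_j,v_i)\le\theta_{v_i}\le\delta(\tau'_i,v_i).$$

So (9) still holds. Repeat until $J\subseteq W$. Then (9) describes a strict improvement of $y$ for $\Phi_\xi$, which is impossible. □

**Step 2: an assignment problem.** The *label* of an entry $(i,b,\zeta,\upsilon)$ is the pair formed by the class of $\zeta$ and the vector $\upsilon$. Number the labels $1,\dots,A$, where $A=\beta(2\Delta+1)^m\le\beta G$.

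For $i\notin W$ and $b\in X_i$, let $u_i(b,a)$ be the largest cost of a stable entry $(i,b,\cdot,\cdot)$ with label $a$. Let $\zeta_i(b,a)$ be the first state attaining it, in a fixed order of $\Xi_i$. If there is no such entry, put $u_i(b,a)=-\infty$.

Consider the assignments $(a_i)_{i\notin W}$ that use each label exactly as often as $(\tau_i)_{i\notin W}$ does. Choose one that maximizes $\sum_iu_i(x_i,a_i)$ and, subject to that, minimizes $\sum_ii\,a_i$. The original labels are a candidate, so the maximum is finite and at least $\sum_{i\notin W}c_i(x_i,\xi_i,y_i)$.

Outside $W$, set $\xi'_i=\zeta_i(x_i,a_i)$ and let $y'_i$ be the vector in the label $a_i$. On $W$, keep $(\xi_i,y_i)$. The class counts and the sum of the contributions are unchanged. Thus $\xi'\in\Xi$, and Lemma 8 gives

$$\min\Phi_{\xi'}=\Phi_{\xi'}(y')\ge\Phi_\xi(y)=\min\Phi_\xi .$$

**Step 3: a rule that produces $\xi'$.** Fix labels $a<a'$. Consider the pairs $(i,b)$ with $i\notin W$ for which $u_i(b,a)$ or $u_i(b,a')$ is finite. Sort them in increasing lexicographic order of

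$$\big(u_i(b,a)-u_i(b,a'),\ i,\ b\big),$$

allowing $\pm\infty$ in the first coordinate.

We claim that if $a_i=a$ and $a_j=a'$, then $(i,x_i)$ comes after $(j,x_j)$. Let $D_i$ and $D_j$ be their first coordinates. Assigned labels have finite value, so $D_i>-\infty$ and $D_j<+\infty$. If $D_i<D_j$, both are finite, and swapping the two labels raises the first objective by $D_j-D_i$. If $D_i=D_j$ and $i<j$, the swap preserves the first objective and changes the second by $(a'-a)(i-j)<0$. Both cases contradict the choice of assignment, which proves the claim.

We can therefore cut the order so that all pairs $(i,x_i)$ with $a_i=a$ lie above the cut and all those with $a_i=a'$ lie below it. Say that $a$ *beats* $a'$ at the pairs above the cut, and that $a'$ beats $a$ at the pairs below. Choose such a cut for every two labels. At any pair $(i,b)$, at most one label beats all the others. At $(i,x_i)$, the label $a_i$ does so. Define

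$$\pi_i(b)=\begin{cases}\xi_i&\text{if }i\in W,\\ \zeta_i(b,a)&\text{if }i\notin W,\ a\text{ beats all other labels at }(i,b),\text{ and }u_i(b,a)>-\infty,\\ \text{the first state of }\Xi_i&\text{otherwise.}\end{cases}$$

Then $\pi(x)=\xi'$, as required.

**Counting.** The entries $(\tau_i)_{i\in W_v}$, listed for each move $v$, determine $W$, the thresholds, the stable entries and all the orders. There are at most $T^{G^2}$ such lists. Each of the $\binom A2$ cuts has at most $T+1$ positions. These data determine $\pi$ without reference to $\psi$ or to the rest of $x$.

Let $\Pi^\star$ contain the rules obtained from all choices of cuts and all lists that give each listed component a single entry. Then

$$|\Pi^\star|\le(T+1)^{G^2+\beta^2G^2/2}\le(T+1)^\kappa .$$

For fixed parameters, this description can be enumerated in polynomial time. Lifting consists of minimizing $\Phi_\xi$, sorting, and solving one assignment problem with a lexicographic objective. The minimization is a dynamic program over at most $(2n\Delta+1)^m$ partial sums. This proves (a).

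If step 3 of Algorithm 1 fails, the rule from (a) is not yet stored. So at most $|\Pi^\star|$ rules are added. At termination, $Q(x_t,\xi_t)\le L_t\le V^\star$. This proves (b). □

### A.4 Proof of Theorem 3(c)

The interval $(\Delta/3,\Delta/2)$ contains at least $\Delta/6-1\ge\Delta/12$ integers. We can therefore choose a set $\mathcal V$ of $D$ vectors in $\{-\Delta,\dots,\Delta\}^m$ whose first coordinates lie in this interval. Put $w=\Delta\mathbf e_1$ and $r=\lfloor(n-1)/(2D)\rfloor$. The linking rows are $\sum_iy_i=w$.

Every component may contribute $0$ at cost $0$. For each $v\in\mathcal V$ and $j\in\{0,\dots,r-1\}$, there are two components:

- an *exposed* item, which may contribute $v$ at cost $j$ unless $\xi_i=1$;
- a *purchased* item, which may contribute $w-v$ at cost $j$ if $x_i=1$.

One fallback component may contribute $w$ at cost $r$. Any remaining components are idle. Only exposed items have the state $\xi_i=1$, which lowers that component's cost by $1/n$. All attack patterns belong to $\Xi$. A decision selects exactly one purchased item for each $v$, whose cost we call $j_v$, and has $x_i=0$ elsewhere. Put $c_0(x)=\frac1n\sum_v(r-j_v)-r$.

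By the first linking row, a feasible recourse uses either the fallback alone or one exposed and one purchased item. In the latter case both belong to the same $v$. Let $k_v$ be the least cost of an unattacked exposed item for $v$, with $k_v=\infty$ if there is none. Then

$$Q(x,\xi)=c_0(x)+\min\Big\{r,\ \min_v(j_v+k_v)\Big\}-\frac1n\sum_i\xi_i .$$

If the minimum is below $r$, then $Q\le Dr/n-1<0$. It equals $r$ exactly when the $r-j_v$ cheapest exposed items are attacked for every $v$. In that case $Q\le0$, with equality only if nothing else is attacked.

Hence $V^\star=0$, and the $r^D$ decisions have distinct unique worst cases. Exposed items always have $x_i=0$, so a rule produces the same attack for every decision. Attaining $L(\Pi)=0$ thus requires $r^D$ rules. □

### A.5 Proof of Corollary 4

We may assume that $\Gamma$ is an integer. For each $\pi\in\Pi^\star$, introduce a binary variable $o^\pi$ and a binary variable $w^\pi_{ib\upsilon}$ for each entry $(i,b,\pi_i(b),\upsilon)$. Minimize $\mu$ over $x\in X$ subject to the following constraints for every $\pi$ and $i$:

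$$\sum_\upsilon w^\pi_{i1\upsilon}=x_i,\qquad\sum_\upsilon w^\pi_{i0\upsilon}=1-x_i,\qquad\sum_j\pi_j(x_j)\ge(\Gamma+1)\,o^\pi,$$

$$\underline r(x)-Mo^\pi\mathbf 1\le\sum_{j,b,\upsilon}\upsilon\,w^\pi_{jb\upsilon}\le\overline r(x)+Mo^\pi\mathbf 1,$$

$$\mu\ge c_0(x)+\sum_{j,b,\upsilon}c_j(b,\pi_j(b),\upsilon)\,w^\pi_{jb\upsilon}-Mo^\pi .$$

Here $M$ exceeds $2C+n\Delta$ plus the largest absolute value of a finite row bound on $\{0,1\}^n$. All constraints are linear, because $\pi_j(x_j)$ is affine.

An active rule has $o^\pi=0$ and imposes exactly $\mu\ge Q(x,\pi(x))$. By Theorem 3(a), some rule is active at every $x\in X$, and the largest active value is $\mathcal Q(x)$. An inactive rule may set $o^\pi=1$ and then imposes nothing further. □

### A.6 Proof of Theorem 5

Put $\sigma=\gamma\varepsilon/(4\Lambda)$ and $\alpha=\varepsilon/(2\Lambda)$. Then $\sigma n\ge d+1$ and $\alpha\gamma=2\sigma$.

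**Price rules.** For $\zeta\in S_i(b)$, obtain $\tilde\omega_i(b,\zeta)$ from $\omega_i(\zeta)$ by adding an independent uniform number in $[0,1/n]$. For $p\in\mathbb R^d$, let $\pi^p_i(b)$ be the first minimizer over $S_i(b)$ of the score

$$\tilde\omega_i(b,\zeta)-p^\top g_i(b,\zeta).$$

Almost surely, for every $x$ and $p$, at most $d$ components have more than one minimizer. Indeed, ties in $d+1$ components would place a vector of $d+1$ independent, continuously distributed differences in a subspace of dimension at most $d$. There are finitely many such events, each of probability zero. Fix a perturbation with this property. This is a generic form of the Shapley–Folkman argument; compare Udell & Boyd (2016).

**Lifting.** Given $(x,\xi)$, put $\bar z=(1-\alpha)z(x,\xi)+\alpha z(x,0)$. Over probability distributions $\nu_i$ on $S_i(x_i)$, solve

$$\min\ \sum_i\mathbb E_{\nu_i}\tilde\omega_i(x_i,\cdot)\qquad\text{s.t.}\qquad\sum_i\mathbb E_{\nu_i}g_i(x_i,\cdot)=n\bar z .$$

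By the definition of $S_i(x_i)$, this linear program is feasible with value at most $(1-\alpha)\Gamma+1$. Let $\nu$ be optimal, and let $p$ be an optimal multiplier of the $d$ equations. The lifted rule is $\pi^p$. By complementary slackness, each $\nu_i$ is supported on minimizers of the score. So $\nu_i$ is the point mass at $\pi^p_i(x_i)$ for all but at most $d$ components.

Let $\pi$ be any rule that differs from $\pi^p$ in at most $\sigma n$ components. Then $\pi(x)$ disagrees with $\nu$ in at most $d+\sigma n$ components, and so

$$\sum_i\omega_i(\pi_i(x_i))\le(1-\alpha)\Gamma+1+d+\sigma n\le\Gamma-\alpha\gamma n+2\sigma n=\Gamma,$$

$$\|z(x,\pi(x))-z(x,\xi)\|_\infty\le2\sigma+\alpha\le\varepsilon/\Lambda .$$

Thus $\pi$ is active at $x$, and by (3) it passes the stopping test. It follows that any two rules added by the algorithm differ in more than $\sigma n$ components.

**Packing.** For each $i$, $b$ and pair of states $\zeta<\zeta'$ in $S_i(b)$, record whether the score of $\zeta'$ minus that of $\zeta$ is nonnegative. This gives $H\le nqs^2/2$ bits, each of the form $\mathbf 1[f(p)\ge0]$ with $f$ affine. The bits belonging to component $i$ determine $\pi^p_i$.

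These bit vectors have Vapnik–Chervonenkis dimension at most $d$. To see this, take $d+1$ affine functions $f_j$ on $\mathbb R^d$. Some nontrivial combination $\sum_j\lambda_jf_j$ is a constant $c$. After a change of sign, either $c<0$, or $c=0$ and some $\lambda_j<0$. In both cases no $p$ has $f_j(p)<0$ for exactly those $j$ with $\lambda_j<0$.

Haussler (1995) proves the following for $0<\rho\le1$. A subset of $\{0,1\}^H$ of Vapnik–Chervonenkis dimension at most $d$, with pairwise Hamming distances at least $\rho H$, has at most $e(d+1)(2e/\rho)^d$ elements. The added rules satisfy this with $\rho=2\sigma/(qs^2)$, which gives the stated count.

**Gap.** Let $\pi$ be the rule that triggers termination. Then

$$L_t\ge Q(x_t,\pi(x_t))\ge\max_{\xi\in\Xi}\widehat Q(x_t,\xi)-\varepsilon-\eta\ge\mathcal Q(x_t)-\varepsilon-2\eta .$$

**Part (b).** Write $n=2dr$, and let $\Xi=\{0,1\}^n$ with $\omega_i(\xi_i)=\xi_i$ and $\Gamma=n$. For each $j\le d$, take $r$ components with a free binary decision and $g_i=(1-x_i)\mathbf e_j$. Take $r$ more with $x_i$ fixed to $0$ and $g_i=\xi_i\mathbf e_j$. Let $u_j$ count the ones of $x$ in the first group, and let $v_j$ count the ones of $\xi$ in the second. Set

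$$Q=\widehat Q=-\Lambda\big\|z-\tfrac rn\mathbf 1\big\|_\infty=-\frac\Lambda n\|u-v\|_\infty .$$

This is the value of a recourse problem that chooses a coordinate and a sign, and $V^\star=0$.

Each rule yields a single vector $v$, whatever the decision. If $L(\Pi)\ge-\varepsilon$, these vectors cover $\{0,\dots,r\}^d$ within distance $\varepsilon n/\Lambda$. Since $\varepsilon n/\Lambda\ge1$,

$$|\Pi|\ge\Big(\frac{r+1}{2\varepsilon n/\Lambda+1}\Big)^d\ge\Big(\frac{\Lambda}{6d\varepsilon}\Big)^d. \qquad\square$$

### A.7 Proof of Corollary 6

Round each $a_i$ to a finite grid in $[0,1]^k$ with error at most $\varepsilon/\Lambda$, and let $\widehat Q$ be $f$ evaluated at the rounded triples. Then $|\widehat Q-Q|\le\varepsilon$. Let $g_i$ be the indicator vector of the rounded triple. Its dimension $d$ depends only on $k$ and $\Lambda/\varepsilon$.

Two lists of triples with pooled states $z$ and $z'$ agree, after a permutation, in all but at most $n\|z-z'\|_1$ places. Hence (3) holds with constant $d\Lambda$. If $n\ge4(d+1)d\Lambda/(\gamma\varepsilon)$, Theorem 5(a) with $\eta\le\varepsilon$ gives the claim. For smaller $n$, take all the scenarios, of which there are at most $2^n$. □
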